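\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\Ideal}{Ideal}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Exact relaxations for quadratic matrix inequalities]{Exact semidefinite relaxations of polynomial size for quadratic optimization with a fixed-size quadratic matrix inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

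\begin{abstract}
We study the minimization of a quadratic function of $n$ variables subject to a block diagonal quadratic matrix inequality whose blocks have $q$ upper triangular entries in total. For generic data, the Lagrange multiplier matrix has a polynomial expression of degree at most $2q$. If also the minimum is attained, the Moment-SOS hierarchy strengthened by this expression is tight at order $3q+1$, for every $n$. Our main result needs neither genericity nor attainment. We give an explicit semidefinite program of size $(n+q)^{O(q)}$ whose optimal value equals the infimum for every instance. Its unknowns are moments of degree at most $4q+6$, taken as Laurent polynomials in one parameter, and its constraints depend on the objective. The size is polynomial for fixed $q$, in particular for the Celis--Dennis--Tapia problem.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the problem
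\begin{equation}\label{qp}
\left\{\begin{array}{rl}
\inf\limits_{x\in\R^n} & f(x)\\
\mathit{s.t.} & G(x)\succeq 0,
\end{array}\right.
\end{equation}
in which $f$ and all entries of the symmetric matrix $G$ have degree at most two. No convexity is assumed. The matrix $G$ is block diagonal with blocks of sizes $m_1,\dots,m_l$, and
\[
q:=\sum_{i=1}^l \frac{m_i(m_i+1)}{2}.
\]
We write $K$ for the feasible set and $f_{\min}\in[-\infty,+\infty]$ for the infimum. The case of interest is that $q$ is fixed and $n$ is large. It includes bilinear matrix inequalities of fixed size and quadratic optimization over matrices with a fixed number of orthonormal columns.

If all blocks have size one, \eqref{qp} is a quadratic program with $q$ quadratic constraints. For $q=1$, the first semidefinite relaxation is exact under Slater's condition. For $q=2$, \eqref{qp} includes the Celis--Dennis--Tapia (CDT) problem \cite{CDT}, which minimizes a quadratic over the intersection of two ellipsoids. Stronger relaxations for it are given in \cite{Ans17,BA13}, but they leave a gap on some instances. On the other hand, problems with a fixed number of quadratic constraints can be solved in polynomial time by algebraic methods \cite{Bar93,Bie16,GP05,SNTI}. It is natural to ask whether semidefinite relaxations can match this.

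The Moment-SOS hierarchy \cite{Las01} and its matrix version \cite{HL06,SH06} do not, since they may be inexact for \eqref{qp} at every order (see Example~\ref{ex:std}). Finite convergence can be enforced by adding optimality conditions, in the form of gradient ideals \cite{NDS06}, Jacobian minors \cite{Nie13}, or Lagrange multiplier expressions \cite{Nie19}. Huang, Nie, Wang and Xie \cite{HNWX} recently extended the last approach to matrix constraints. For nondegenerate $G$, they express the multiplier matrix by a matrix polynomial $\Theta(x)$. They prove that the resulting hierarchy is tight if the minimum is attained at a KKT point and an Archimedean condition holds. Their theorem does not bound the degree of $\Theta$ or the order of tightness.

The order bounds that we know of grow with $n$. Hua and Qu \cite{HQ} treat $n$ equations without common zeros at infinity, and for quadrics their order is $n$. Mai and Magron \cite{MM} treat singular problems with a minimizer by recursively decomposing singular loci, and their bounds are towers of exponentials. Neither gives semidefinite programs of polynomial size.

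\subsection*{Contributions}
We show that optimality conditions make the order depend on $q$ alone.

\begin{itemize}
\item[i)] For generic $G$, there is a multiplier matrix expression $\Theta$ of degree at most $2q$ (Theorem~\ref{thm:lme}).

\item[ii)] For generic $(f,G)$ with $f_{\min}$ attained, the hierarchy of \cite{HNWX} is tight at order $3q+1$. A variant using minors is tight at order $2q+1$, and it needs genericity only of the quadratic parts (Theorem~\ref{thm:gen}). Linear growth in $q$ cannot be avoided (Example~\ref{ex:low}).

\item[iii)] For \emph{every} instance of \eqref{qp}, one explicit semidefinite program of size $(n+q)^{O(q)}$ has optimal value $f_{\min}$ (Theorem~\ref{thm:main}). This is the main result. It needs no genericity, constraint qualification, compactness or attainment.

\item[iv)] If $f_{\min}$ is attained, every optimal solution of a restricted form of this program yields a convex combination of global minimizers (Theorem~\ref{thm:ext}).
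\end{itemize}

To our knowledge, iii) is the first exact semidefinite relaxation of polynomial size for all CDT instances. One could of course produce a program with the right value by first solving \eqref{qp} algebraically. Ours is a fixed template: it imposes the stationarity of a penalty function on a curve of moment sequences, and its data are polynomials of degree at most two in the coefficients of $f$ and $G$. As in \cite{HNWX}, the constraints depend on $f$, so we do not obtain a convex hull description.

Several ingredients come from earlier work. For generic quadratic equations, the regularity of the critical ideal is known to be independent of $n$ \cite{FSS}. Infinitesimal deformations are standard in real algebraic geometry \cite{BPR}, and the diagonal Vandermonde perturbation is borrowed from Grigoriev and Pasechnik \cite{GP05}. Squares of interpolating polynomials are used as in \cite{Par02}.

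Section~\ref{sc:pre} collects background. Section~\ref{sc:lme} bounds the degree of multiplier expressions. Section~\ref{sc:rel} gives the relaxations and states the main theorem, which is proved in Section~\ref{sc:pf}. Section~\ref{sc:ext} treats minimizers, Section~\ref{sc:ex} gives examples, and Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
Let $\V$ be the $q$-dimensional space of real symmetric matrices with the block structure of $G$, and let $\V_\C$ be its complexification. The space of polynomials of degree at most $d$ is $\R[x]_d$, and $[x]_d$ is the vector of its monomials. The support of $x^\alpha$ is $\{j:\alpha_j>0\}$, and $x_S:=\prod_{j\in S}x_j$. We write $\partial_j$ for the $j$th partial derivative. The homogeneous quadratic parts of $f,G$ are $\hat f,\hat G$. A property is \emph{generic} if it holds on a nonempty Zariski open set of data, with $n$ and the block sizes fixed.

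\subsection{Optimality conditions}
For $\Lambda\in\V$, let $\nabla G(x)^*[\Lambda]$ be the vector with entries $\tr(\partial_jG(x)\Lambda)$. Every minimizer $u$ of \eqref{qp} satisfies the Fritz John conditions \cite{BS00}: there are $\lambda\ge0$ and $0\preceq\Lambda\in\V$, not both zero, with
\begin{equation}\label{fj}
\lambda\nabla f(u)=\nabla G(u)^*[\Lambda],\qquad G(u)\Lambda=0 .
\end{equation}
A feasible point that satisfies them with $\lambda=1$ is a KKT point.

\subsection{Moments and some algebraic facts}
A vector $y=(y_\alpha)_{|\alpha|\le 2k}$ acts on polynomials by $\la\sum p_\alpha x^\alpha,y\ra=\sum p_\alpha y_\alpha$. Its moment matrix is $M_k[y]=\la[x]_k[x]_k^T,y\ra$, and $y|_d$ is its truncation to degree $d$. The cone $\QM[G]_{2k}$ consists of the polynomials $\sigma+\sum_iv_i^TGv_i$, where $\sigma$ is a sum of squares (SOS) of degree at most $2k$ and $2\deg v_i+\deg G\le2k$. For a tuple $h$ of polynomials, $\Ideal[h]_{d}=\sum_ih_i\,\R[x]_{d-\deg h_i}$.

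A convex cone $Q\subseteq\R[x]_{2k}$ defines an SOS relaxation and a moment relaxation:
\begin{equation}\label{pair}
\sup\{\gamma: f-\gamma\in Q\},\qquad
\inf\{\la f,y\ra: y_0=1,\ \la p,y\ra\ge0\ \ \forall p\in Q\}.
\end{equation}
The first value is at most the second. The pair is \emph{tight} if both equal $f_{\min}$.

We use two known results.
\begin{itemize}
\item[(F1)] If $M_k[y]\succeq0$ and $\rank M_k[y]=\rank M_{k-1}[y]$, then $y=\sum_i\tau_i[u_i]_{2k}$, with $\rank M_k[y]$ distinct points $u_i\in\R^n$ and weights $\tau_i>0$ \cite{CF05,Lau09}.
\item[(F2)] A real symmetric matrix polynomial of degree at most $2d$ in one variable $s$ is positive semidefinite on $\R$ if and only if it equals $R(s)^TR(s)$ for a real matrix polynomial $R$ of degree at most $d$ \cite{CLR}.
\end{itemize}
We also use the basic properties of semialgebraic sets and Puiseux series \cite{BPR}, and the following consequence of \cite{EN62}.

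\begin{lem}\label{lm:en}
Let $H(w)$ be a matrix with $p$ columns whose entries are linear forms in $w\in\C^s$. If $\rank H(w)=p$ for all $w\neq0$, then its $p\times p$ minors span all forms of degree $p$.
\end{lem}

\begin{proof}
The rows of $H$ are bilinear forms without a common zero on $\mathbb{P}^{s-1}\times\mathbb{P}^{p-1}$. This variety has dimension $p+s-2$, so $p+s-1$ generic combinations of the rows have no common zero either. By the Cauchy--Binet formula, we may replace $H$ by these rows. The ideal of maximal minors then has the expected height $s$, so the Eagon--Northcott complex is its minimal free resolution \cite{EN62}. Hence the $\binom{p+s-1}{p}$ minors are linearly independent. This number is the dimension of the space of forms of degree $p$.
\end{proof}

\section{Lagrange multiplier matrix expressions of bounded degree}\label{sc:lme}

Fix a basis of $\V$. Following \cite{HNWX}, let $P(x)$ be the matrix, with $q$ columns, of the map
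\[
\Lambda\mapsto\big(\nabla G(x)^*[\Lambda],\ G(x)\Lambda\big).
\]
Put $b(x)=(\nabla f(x),0)$ and $C(x)=\begin{bmatrix}b(x)&P(x)\end{bmatrix}$. By \eqref{fj}, all maximal minors of $C$ vanish at every minimizer.

Give weight one to the first $n$ rows, which we call gradient rows, and weight two to the others. The weight $\wt(\mu)$ of a minor $\mu$ is the sum of the weights of its rows. Let $\hat C$ be the matrix built in the same way from $(\hat f,\hat G)$. A minor $\mu$ of $C$ has degree at most $\wt(\mu)$, and its part of that degree is the corresponding minor of $\hat C$.

\begin{ass}\label{as}
The ideal generated by the maximal minors of $\hat C$ contains every form of degree $2q+1$.
\end{ass}

This is a rank condition on one matrix of size $(n+q)^{O(q)}$. It does not involve the linear or constant terms of $f$ and $G$.

\begin{lem}\label{lm:gen}
{\rm(i)} Assumption~\ref{as} holds for generic $(\hat f,\hat G)$.

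{\rm(ii)} For generic $G$, we have $1=\sum_\mu p_\mu\mu$, where $\mu$ runs over the maximal minors of $P$ and $\deg p_\mu+\wt(\mu)\le2q$.
\end{lem}

\begin{proof}
Homogenize each row of $P$ to its weight with a new variable $x_0$, and call the result $P^h$. For (ii), it suffices that the ideal of maximal minors of $P^h$ contains all forms of degree $2q$. Both this and Assumption~\ref{as} say that a linear map depending polynomially on the data is onto. It is therefore enough to find one complex instance. We take
\[
f=\sum_{j=1}^nc_jx_j^2,\qquad G=A_0+\sum_{j=1}^nx_j^2A_j,
\]
with generic $c_j\in\C$ and $A_j\in\V_\C$. For $S\subseteq\{1,\dots,n\}$, put $s=|S|$ and
\[
U_S=\{(\lambda,\Lambda)\in\C\times\V_\C:\ c_j\lambda+\tr(A_j\Lambda)=0\ \ \forall j\in S\}.
\]
We claim that there are no $0\ne w\in\C^{S\cup\{0\}}$ and $0\neq(\lambda,\Lambda)\in U_S$ with
\begin{equation}\label{bad}
w_0\lambda=0,\qquad X\Lambda=0,\qquad\text{where } X=\sum_{j\in S\cup\{0\}}w_jA_j .
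\end{equation}

The variety $\{(X,\Lambda)\in\V_\C^2:X\Lambda=0\}$ has dimension $q$. Indeed, in each block the matrices $X$ of corank $a$ have codimension $a(a+1)/2$, and this is also the dimension of the space of admissible $\Lambda$. If exactly one of $w_0,\lambda$ is zero, the tuples $(w,\lambda,X,\Lambda)$ form a set of dimension at most $s+q+1$. For each tuple, the formula for $X$ and the equations of $U_S$ impose $q+s$ independent affine conditions on the data $(c,A)$. If $w_0=\lambda=0$, the dimension is at most $s+q$, and at least $q+s-1$ conditions are independent. So the set of all pairs of data and solutions has dimension at most one more than the space of data. Its nonempty fibers over the data have dimension at least two, since $(w,X)$ and $(\lambda,\Lambda)$ can be scaled separately. The generic fiber is thus empty, which proves the claim.

(i) Let $x^\alpha$ have degree $2q+1$ and support $S$. We show that it lies in the ideal by descending induction on $s$. The $j$th gradient row of $\hat C$ is $2x_j$ times the linear form $c_j\lambda+\tr(A_j\Lambda)$, and any $q+1$ or fewer of these forms are independent. So every product of $q+1$ distinct variables is a constant multiple of a minor. This settles the case $s\ge q+1$.

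Let $s\le q$ and $p=q+1-s=\dim U_S$. Consider a minor formed by the gradient rows in $S$ and $p$ rows of weight two. Up to a nonzero constant, it is $x_S$ times a maximal minor of the map $(\lambda,\Lambda)\mapsto\hat G(x)\Lambda$ on $U_S$. In this second factor, set $x_j=0$ for $j\notin S$ and $w_j=x_j^2$ for $j\in S$. By the claim with $w_0=0$ and Lemma~\ref{lm:en}, these factors span all forms of degree $p$ in $w$. Hence, if $\beta$ is supported in $S$ and $|\beta|=p$, then $x_Sx^{2\beta}$ is congruent modulo the ideal to a combination of monomials whose supports strictly contain $S$. Now
\[
2\sum_{j\in S}\Big\lfloor\frac{\alpha_j-1}{2}\Big\rfloor\ \ge\ 2q+1-2s=2p-1,
\]
so $x^\alpha$ is divisible by such an $x_Sx^{2\beta}$. The induction applies.

(ii) Repeat the argument for $P^h$ and a monomial of degree $2q$ in $(x_0,x)$, where $S$ is its support among $x_1,\dots,x_n$. The case $s\ge q$ is immediate. Otherwise put $p=q-s$ and use the claim with $\lambda=0$ and $w_0=x_0^2$. The divisibility follows from
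\[
2\Big\lfloor\frac{\alpha_0}{2}\Big\rfloor+2\sum_{j\in S}\Big\lfloor\frac{\alpha_j-1}{2}\Big\rfloor\ \ge\ 2q-1-2s=2p-1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lme}
For generic quadratic $G$ and every quadratic $f$, there is a $\V$-valued polynomial $\Theta$ of degree at most $2q$ such that every solution $(u,\lambda,\Lambda)$ of the equations \eqref{fj} satisfies $\Lambda=\lambda\Theta(u)$.
\end{theorem}

\begin{proof}
Let $R_\mu$ be the $0$-$1$ matrix that selects the rows of the minor $\mu$. With $p_\mu$ as in Lemma~\ref{lm:gen}(ii), the matrix $L=\sum_\mu p_\mu\operatorname{adj}(R_\mu P)R_\mu$ satisfies $LP=I_q$. Its first $n$ columns have degree at most $2q-1$, so $\Theta:=Lb$ has degree at most $2q$. The equations \eqref{fj} read $P(u)\Lambda=\lambda b(u)$. Multiply them by $L(u)$.
\end{proof}

\section{The strengthened relaxations}\label{sc:rel}

\subsection{Tightness for generic data}
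Let $\I_d$ be the span of the products $p\mu$, where $\mu$ is a maximal minor of $C$ and $\deg p+\wt(\mu)\le d$. Consider the cones
\begin{align*}
Q_k&=\I_{2k}+\QM[G]_{2k},\\
Q_k^\Theta&=\Ideal[G\Theta,\ \nabla f-\nabla G^*[\Theta]]_{2k}+\QM[G]_{2k}+\QM[\Theta]_{2k}.
\end{align*}
The first is a matrix analogue of the Jacobian relaxation \cite{Nie13}. The second gives the hierarchy of \cite{HNWX}.

\begin{theorem}\label{thm:gen}
Suppose the minimum of \eqref{qp} is attained.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as}, the pair \eqref{pair} with $Q=Q_k$ is tight for all $k\ge2q+1$.
\item[(ii)] For generic $(f,G)$ and $\Theta$ as in Theorem~\ref{thm:lme}, the pair \eqref{pair} with $Q=Q_k^\Theta$ is tight for all $k\ge3q+1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $u$ is a minimizer, then $[u]_{2k}$ is feasible for the moment relaxation by \eqref{fj}. So both values are at most $f_{\min}$. Since the cones increase with $k$, it remains to bound the SOS value from below for $k=2q+1$.

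Let $y$ be nonnegative on $Q_k$. By Assumption~\ref{as}, each monomial of degree $k$ differs from an element of $\I_k$ by a polynomial of lower degree. Since $\I_k\cdot\R[x]_k\subseteq\I_{2k}$, the space $\I_k$ lies in the kernel of $M_k[y]$. Thus $\rank M_k[y]=\rank M_{k-1}[y]$, and (F1) gives $y=\sum_i\tau_i[u_i]_{2k}$. The vectors $[u_i]_{k-1}$ are independent, so there are $\ell_i\in\R[x]_{k-1}$ equal to one at $u_i$ and zero at the other points. Testing $y$ on $v^TGv$, with $v$ equal to $\ell_i$ times a constant vector, shows that $u_i\in K$.

It follows that $\la f-f_{\min},y\ra\ge0$, and that $y_0>0$ unless $y=0$. By separation, $f-f_{\min}$ lies in the closure of $Q_k$ and $1$ lies in its interior. Hence $f-f_{\min}+\epsilon\in Q_k$ for every $\epsilon>0$.

(ii) Assumption~\ref{as} holds by Lemma~\ref{lm:gen}. Subtracting $P\Theta$ from the first column of $C$ leaves the maximal minors unchanged. The new column is $(\nabla f-\nabla G^*[\Theta],-G\Theta)$, and the degree of each entry exceeds its row weight by at most $2q$. Expanding along this column gives
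\[
\I_{4q+2}\subseteq\Ideal[G\Theta,\ \nabla f-\nabla G^*[\Theta]]_{6q+2}.
\]
So $Q_{2q+1}\subseteq Q^\Theta_{3q+1}$, and both values are at least $f_{\min}$ by (i). At a minimizer $u$, Theorem~\ref{thm:lme} forces $\lambda>0$ in \eqref{fj} and gives $\Theta(u)=\Lambda/\lambda\succeq0$. Thus $[u]_{2k}$ is feasible, and both values are at most $f_{\min}$.
\end{proof}

\subsection{An exact relaxation for arbitrary data}\label{ss:main}
For special data, the critical set may be infinite, and multipliers or minimizers may fail to exist. We handle all these cases with one deformation.

Introduce a scalar $z_1$ and a matrix $Y\in\V$, and let $z=(z_1,x,Y)\in\R^\nu$, where $\nu=n+q+1$. Let $g=(g_1,\dots,g_r)$, with $r=q+1$, consist of $z_1-f(x)$ and the upper triangular entries of the blocks of $G(x)-Y^2$. These polynomials are quadratic, and
\[
f_{\min}=\inf_{z\in Z}z_1,\qquad Z:=\{z\in\R^\nu:g(z)=0\}.
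\]
Write $\|z\|^2=\sum_jz_j^2$ and $\|g\|^2=\sum_ig_i^2$. For parameters $\delta,t$ and $i=1,\dots,r$, define
\begin{equation}\label{Phi}
\begin{gathered}
a_i=\sum_{j=1}^\nu j^{\,i}z_j^2,\qquad F_0=z_1+\delta\|z\|^2,\qquad F_i=g_i+ta_i,\\
\Phi_{\delta,t}=tF_0+F_1^2+\dots+F_r^2 .
\end{gathered}
\end{equation}
For $t\ne0$, the equation $\nabla\Phi_{\delta,t}=0$ reads $\nabla F_0=\sum_i\lambda_i\nabla F_i$ with $\lambda_i=-2F_i/t$. These multiplier expressions are polynomial in $z$, whether or not $G$ is nondegenerate.

From now on, fix
\begin{equation}\label{const}
\begin{gathered}
k=2r+1=2q+3,\qquad T=\binom{\nu+4r}{4r},\qquad D=\sum_{i=0}^r2^i\binom{\nu}{i},\\
B=T^3,\qquad\rho=T^5,\qquad N=T^{10}.
\end{gathered}
\end{equation}
For $e=1,\dots,D$, let $\Phi^e_s$ be $\Phi_{\delta,t}$ with $\delta=s^{2e}$ and $t=\delta^\rho$. The unknowns are scalars $\theta_e,\gamma_e,\beta_e$ and the coefficients of Laurent polynomials
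\[
y^e(s)=\sum_{j=-2ekB}^{2eN}y^{e,j}s^j,
\]
where each $y^{e,j}$ is a real vector indexed by the monomials in $z$ of degree at most $2k$. For a Laurent polynomial, being $O(s^a)$ as $s\to0$ means that its coefficients of $s^j$ vanish for $j<a$. This is a linear condition. The relaxation is
\begin{equation}\label{sdp}
\left\{\begin{array}{rl}
\inf&\gamma_1+\dots+\gamma_D\\[2pt]
\mathit{s.t.}&\theta_1+\dots+\theta_D=1,\ \text{ and for }e=1,\dots,D:\\[2pt]
&\la z^\alpha\partial_j\Phi^e_s,\,y^e(s)\ra=O(s^{2eN})\quad(|\alpha|\le2k-3,\ 1\le j\le\nu),\\[2pt]
&\la\|g\|^2,y^e(s)\ra=O(s^{6eB}),\quad\la1,y^e(s)\ra=\theta_e+O(s),\\[2pt]
&M_k[y^e(s)]\succeq0,\quad\la z_1,y^e(s)\ra\le\gamma_e+\beta_es^2\quad\forall\,s\in\R\setminus\{0\}.
\end{array}\right.
\end{equation}
After multiplication by $s^{2ekB}$, the last line asks that univariate matrix polynomials be positive semidefinite. By (F2), this is expressed by Gram matrices. So \eqref{sdp} is a semidefinite program. Its numbers of variables and constraints, and its matrix sizes, are bounded by a fixed power of $T\le(\nu+1)^{4r}$. Its data are integer polynomials of degree at most two in the coefficients of $f$ and $G$.

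\begin{theorem}\label{thm:main}
For all $f$ and $G$ of degree at most two, the semidefinite program \eqref{sdp}, which has size $(n+q)^{O(q)}$, has optimal value $f_{\min}$. In particular, it is infeasible if and only if $K=\emptyset$, and it is unbounded if and only if \eqref{qp} is. If $f_{\min}$ is finite, then \eqref{sdp} has an optimal solution.
\end{theorem}

For the CDT problem, $q=2$. The generic orders in Theorem~\ref{thm:gen} are then $5$ and $7$, and \eqref{sdp} uses order $7$, for every $n$.

\section{Proof of tightness}\label{sc:pf}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{description}
\item[\rm Step 1.] Outside a plane curve of degree at most $B$, the function $\Phi_{\delta,t}$ has exactly $D$ complex critical points, and they can be interpolated in degree $2r$.
\item[\rm Step 2.] Along $t=\delta^\rho$, the real critical points behave as in the iterated limit where first $t\to0$ and then $\delta\to0$.
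\item[\rm Step 3.] A feasible curve of \eqref{sdp} is close to the moments of a measure on the real critical points. This identifies the optimal value.
\end{description}
We will use the inequalities $D\le T$ and $T\ge(2r+1)(4r+1)$.

\subsection{Step 1: the critical points of the penalty function}
Let $\M$ be the set of monomials in $z$ that involve at most $r$ variables, each with exponent at most two. It has $D$ elements, all of degree at most $2r$. For $J\subseteq\{1,\dots,\nu\}$ with $|J|=r+1$, let $\mu_J$ be the minor of $[\nabla F_0,\dots,\nabla F_r]$ on the rows $J$. Abbreviate $\Phi=\Phi_{\delta,t}$. Column operations give
\begin{equation}\label{fall}
t\mu_J=\det\,[\nabla\Phi,\nabla F_1,\dots,\nabla F_r]_J .
\end{equation}
So for $t\neq0$, the following polynomials of degree at most $4r$ vanish at all critical points of $\Phi$:
\begin{equation}\label{list}
z^\alpha\partial_j\Phi\quad(|\alpha|\le4r-3),\qquad z^\alpha\mu_J\quad(|\alpha|\le3r-1).
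\end{equation}
Their coefficients have degree at most $r+1$ in $(\delta,t)$.

\begin{lem}\label{lm:alg}
There are members $\psi_1,\dots,\psi_{T-D}$ of \eqref{list} and nonzero $\Pi_1,\Pi_2\in\R[\delta,t]$ such that $\Pi:=t\Pi_1\Pi_2$ has degree at most $B$, and the following hold for all $(\delta,t)\in\C^2$ with $\Pi(\delta,t)\ne0$.
\begin{itemize}
\item[(i)] The set $\M\cup\{\psi_1,\dots,\psi_{T-D}\}$ is a basis of $\C[z]_{4r}$. The coordinates of each monomial in this basis are polynomials in $(\delta,t)$ divided by $\Pi_1$.
\item[(ii)] $\Phi$ has exactly $D$ complex critical points $\zeta^1,\dots,\zeta^D$, and they are locally holomorphic in $(\delta,t)$. The coordinates of $\Pi_1\zeta^i$ are eigenvalues of matrix polynomials in $(\delta,t)$. The matrix $E=(b(\zeta^i))_{i,\,b\in\M}$ satisfies $\Pi_1^{4rD}(\det E)^2=\Pi_2$.
\item[(iii)] For $h\in\R[z]_4$, the product $\chi_h=\Pi_1^{4D}\prod_i(\xi-h(\zeta^i))$ is a real polynomial in $(\delta,t,\xi)$, of degree at most $B$ in $(\delta,t)$.
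\end{itemize}
\end{lem}

\begin{proof}
As $\delta=t\to\infty$, the polynomial $\Phi/t^2$ tends to $\Psi=\|z\|^2+\sum_ia_i^2$. Also $\mu_J/t^{r+1}$ tends to a nonzero multiple of $z_J$, by the Vandermonde determinant. We first study this limit, which does not depend on the data. We have
\[
\partial_j\Psi=2z_j\Big(1+2\sum_hW_{jh}z_h^2\Big),\qquad W_{jh}=\sum_{i=1}^r(jh)^i .
\]
For $|S|\le r$, the submatrix $W_{S,S}$ is invertible, since it is the Gram matrix of the independent vectors $(j,\dots,j^r)$, $j\in S$.

\emph{Reduction of monomials.} Let $z^\alpha\notin\M$ have support $S$. If $|S|>r$, it is a multiple of some $z_J$. Otherwise some $\alpha_l\ge3$, and $z^\beta=z^\alpha/z_l^2$ still has support $S$. Consider the polynomials $(z^\beta/z_j)\partial_j\Psi$ for $j\in S$. Since $W_{S,S}$ is invertible, modulo their span $z^\alpha$ is a combination of $z^\beta$ and the monomials $z^\beta z_h^2$ with $h\notin S$. The former has smaller degree, and the latter have larger support. By induction, every polynomial reduces to the span of $\M$ modulo multiples of the $\partial_j\Psi$ and $z_J$, with no increase in degree.

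\emph{Critical points of $\Psi$.} For $|S|\le r$ and $l\notin S$, the square matrix $[\mathbf 1,\,W_{S\cup\{l\},S}]$ is invertible, where $\mathbf 1$ is the all-ones vector. Indeed, it is the product of $(j^i)_{j\in S\cup\{l\},\,0\le i\le r}$ and the block diagonal matrix with blocks $1$ and $(h^i)_{1\le i\le r,\,h\in S}$. Generalized Vandermonde determinants with increasing positive nodes are positive. So all terms in the Cauchy--Binet expansion are nonnegative, and at least one is positive.

Let $w\in\R^S$ solve $\mathbf 1+2W_{S,S}w=0$. The invertibility just shown gives $1+2\sum_{h\in S}W_{lh}w_h\ne0$ for $l\notin S$. Applied to $S\setminus\{l\}$, it gives $w_l\ne0$ for $l\in S$. Setting $z_j=\pm\sqrt{w_j}$ on $S$ and $z_j=0$ elsewhere yields $2^{|S|}$ critical points with support $S$. At each of them the Hessian is block diagonal, with the block $(8z_jW_{jh}z_h)_{j,h\in S}$ and nonzero diagonal entries outside $S$. So $\Psi$ has $D$ distinct nondegenerate critical points. Every function on them is a polynomial, and hence, by the reduction, a combination of $\M$. Their matrix $E$ is therefore invertible.

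\emph{Passing to $\Phi$.} By the reduction, we can choose $\psi_1,\dots,\psi_{T-D}$ whose rescaled limits complete $\M$ to a basis of $\C[z]_{4r}$. Let $\Pi_1$ be the determinant of the coefficient matrix of $\M\cup\{\psi_l\}$. It is nonzero for large $\delta=t$. Both $\Pi_1$ and all cofactors have degree at most $d:=(r+1)T$. Cramer's rule gives (i).

Let $X_j$ be the $D\times D$ matrix whose row $b\in\M$ lists the $\M$-coordinates of $z_jb$ in this basis. The entries of $\Pi_1X_j$ are polynomials of degree at most $d$. If $t\Pi_1\ne0$ and $\zeta$ is a critical point, then
\begin{equation}\label{eig}
X_jv(\zeta)=\zeta_jv(\zeta),\qquad v(\zeta):=(b(\zeta))_{b\in\M}\neq0 .
\end{equation}
By the implicit function theorem, there is a nonempty open set of parameters on which $\Phi$ has $D$ critical points whose vectors $v(\zeta)$ form a basis. On this set, the $X_j$ commute and $(\partial_j\Phi)(X)=0$, where $X=(X_1,\dots,X_\nu)$. These are identities between rational functions, so they hold whenever $\Pi_1\ne0$. Define
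\[
\Pi_2=\det\Big(\Pi_1^{4r}\tr\big(b(X)b'(X)\big)\Big)_{b,b'\in\M}.
\]
It is a polynomial of degree at most $4rdD$. Hence
\[
\deg\Pi\le1+d+4rdD\le(4r+2)(r+1)T^2\le B.
\]

When $\Pi_1\ne0$, triangularize the $X_j$ simultaneously, and let $\zeta^1,\dots,\zeta^D$ be the tuples of diagonal entries. They are critical points, and the matrix of traces equals $E^TE$. So $\Pi_2=\Pi_1^{4rD}(\det E)^2$, which is nonzero on the open set above. When $\Pi\ne0$, the $\zeta^i$ are thus distinct, and by \eqref{eig} there are no other critical points. Some linear combination of the $X_j$ then has simple eigenvalues. Its eigenvectors are locally holomorphic and are shared by all $X_j$, so the $\zeta^i$ are locally holomorphic. This proves (ii).

Finally, $\chi_h=\det\big(\Pi_1^4(\xi I-h(X))\big)$ has degree at most $4dD\le B$ in $(\delta,t)$.
\end{proof}

\subsection{Step 2: the real branches}
Consider the region
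\[
\Omega=\{(\delta,t):0<\delta<\delta_0,\ 0<t\le\delta^\rho\}.
\]
A nonzero polynomial of degree less than $\rho$ has no zero in $\Omega$ when $\delta_0$ is small. To see this, take its term $t^j\delta^i$ with $j$ minimal and then $i$ minimal. On $\Omega$, every other term is $O(\delta)$ times this one.

In particular, we may assume $\Pi\ne0$ on $\Omega$. Since $\Omega$ is simply connected, the critical points form $D$ disjoint continuous semialgebraic branches $\zeta(\delta,t)$. Conjugation permutes the branches, so each is real everywhere or nowhere. We write $\zeta(\delta):=\zeta(\delta,\delta^\rho)$. In what follows $\delta\to0^+$, and the constants in $O(\cdot)$ may depend on the data.

\begin{lem}\label{lm:br}
Each real branch is of one of the following types, where $c>0$ is a constant:
\begin{itemize}
\item[(I)] $\|\zeta(\delta)\|^2=O(\delta^{-B})$, $\ \|g(\zeta(\delta))\|^2=O(\delta^{3B})$ and $\liminf\zeta_1(\delta)\ge f_{\min}$;
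\item[(II)] $\|\zeta(\delta)\|^2=O(\delta^{-B})$ and $\|g(\zeta(\delta))\|^2\ge c\,\delta^{B}$;
\item[(III)] $\|\zeta(\delta)\|^2\ge c\,\delta^{-(k+1)B}$.
\end{itemize}
If $Z=\emptyset$, no branch has type {\rm(I)}. If $Z\ne\emptyset$, some branch of type {\rm(I)} satisfies $\zeta_1(\delta)\to f_{\min}$, and it can be chosen bounded when $f_{\min}$ is attained.
\end{lem}

\begin{proof}
Let $h\in\R[z]_4$, and let $a$ be an integer with $|a|\le(k+1)B$. For all but finitely many real $c$, the polynomial $\delta^{D\max(0,-a)}\chi_h(\delta,t,c\delta^a)$ is nonzero. Its degree is at most $B+D(k+1)B<\rho$. So after shrinking $\delta_0$, the function $h(\zeta(\delta,t))-c\delta^a$ has constant sign on $\Omega$, for each real branch. For such $c$ we obtain the implication
\begin{equation}\label{transfer}
\lim_{t\to0^+}h(\zeta(\delta,t))<c\delta^a\ \text{ for small }\delta
\quad\Longrightarrow\quad
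h(\zeta(\delta))<c\delta^a\ \text{ for small }\delta,
\end{equation}
and the same with both inequalities reversed.

By semialgebraicity, one of three cases holds for all small $\delta$. The limit $\zeta^0(\delta)=\lim_{t\to0^+}\zeta(\delta,t)$ exists and lies in $Z$, or it exists and lies outside $Z$, or $\|\zeta(\delta,t)\|\to\infty$. In the first two cases, $h(\zeta^0(\delta))$ is a root of the coefficient of the lowest power of $t$ in $\chi_h$. That coefficient is a nonzero polynomial in $(\delta,\xi)$ of degree at most $B$ in $\delta$. By Cauchy's bound, its nonzero roots and their reciprocals are $O(\delta^{-B})$. Now apply \eqref{transfer} and its reverse to $h=\|z\|^2$, $h=\|g\|^2$ and $h=z_1$. The three cases give types (I), (II) and (III), respectively. The types are mutually exclusive, and the first case cannot occur if $Z=\emptyset$.

Suppose $Z\ne\emptyset$ and fix $\delta$. The function $\Phi/t=F_0+t^{-1}\sum_{i\ge1}F_i^2$ is coercive, so it has a minimizer, which lies on a real branch. For every $u\in Z$, its minimum is at most $F_0(u)+t\sum_ia_i(u)^2$. As $t\to0^+$, the minimizers therefore stay bounded and satisfy $\sum_{i\ge1}F_i^2=O(t)$. Their limit points lie in $Z$ and minimize $F_0$ there. So for some branch, $\zeta^0(\delta)$ minimizes $F_0$ on $Z$. By semialgebraicity, one branch does so for all small $\delta$. It has type (I), and
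\[
\zeta_1^0(\delta)+\delta\|\zeta^0(\delta)\|^2\le u_1+\delta\|u\|^2\qquad\forall\,u\in Z.
\]
Hence $\zeta^0_1(\delta)\to f_{\min}$. If $u_1=f_{\min}$, then also $\|\zeta^0(\delta)\|\le\|u\|$. By \eqref{transfer} with $a=0$, the convergence and the boundedness pass to $\zeta(\delta)$.
\end{proof}

\subsection{Step 3: moments along the curve}
Put $\omega=\delta^{-B\rho}$, so that $\delta^N=\omega^{-T^2}$.

\begin{lem}\label{lm:mom}
Let $t=\delta^\rho$. Suppose real vectors $y=y(\delta)$ satisfy $M_k[y]\succeq0$ and $\la z^\alpha\partial_j\Phi,y\ra=O(\delta^N)$ for all $j$ and all $|\alpha|\le2k-3$. Then there are weights $\tau_i=\tau_i(\delta)\ge0$ such that
\begin{equation}\label{atom}
y|_{4r}=\sum_{\zeta^i\text{ real}}\tau_i\,[\zeta^i(\delta)]_{4r}+O(\omega^{-1}).
\end{equation}
\end{lem}

\begin{proof}
The polynomial $\Pi(\delta,\delta^\rho)$ is nonzero and has degree at most $B\rho$, so $1/\Pi=O(\omega)$. Since $t,\Pi_1,\Pi_2$ are bounded, the reciprocals of $\Pi_1$, $\Pi_2$ and $t\Pi_1$ are also $O(\omega)$. By Lemma~\ref{lm:alg}(ii), $\zeta^i=O(\omega)$ and $(\det E)^{-2}=O(\omega)$. The entries of $E$ are $O(\omega^{2r})$, so $E^{-1}=O(\omega^{2rD})$.

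Let $\ell_i$ be the combination of $\M$ that equals one at $\zeta^i$ and zero at the other critical points. Its coefficients are $O(\omega^{2rD})$. Put $v_i=\la\ell_i,y\ra$. Expanding \eqref{fall} along the first column, and noting that $2k-3=4r-1$, we get $\la\psi_l,y\ra=O(\delta^N/t)$. For $p\in\C[z]_{4r}$, the $\M$-component of $p$ in the basis of Lemma~\ref{lm:alg}(i) is $\sum_ip(\zeta^i)\ell_i$. Therefore, with $\|p\|$ the norm of the coefficient vector,
\begin{equation}\label{quad}
\la p,y\ra=\sum_{i=1}^Dv_i\,p(\zeta^i)+O(\|p\|\,\omega\,\delta^N).
\end{equation}

Let $\eta=\omega^{4rD+1}\delta^N$. If $\zeta^i$ is real, then $\ell_i$ is real, so $\tau_i:=\la\ell_i^2,y\ra\ge0$. By \eqref{quad}, $v_i=\tau_i+O(\eta)$. If $\zeta^i$ is not real, then $\bar\ell_i$ is the interpolating polynomial of its conjugate. For $c\in\C$ with $|c|=1$, the polynomial $c\ell_i+\bar c\bar\ell_i$ is real, and \eqref{quad} gives
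\[
0\le\la(c\ell_i+\bar c\bar\ell_i)^2,y\ra=2\operatorname{Re}(c^2v_i)+O(\eta),
\]
uniformly in $c$. Hence $v_i=O(\eta)$. Applying \eqref{quad} to monomials now gives the representation in \eqref{atom} with error $O(\omega^{4r}\eta)$. This is $O(\omega^{-1})$, because $4rD+4r+1\le T^2-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The value is at least $f_{\min}$.} Take a feasible point of \eqref{sdp}, fix $e$, and let $s\to0^+$ with $\delta=s^{2e}$. Lemma~\ref{lm:mom} applies to $y^e(s)$. We have $y^e(s)=O(\delta^{-kB})$ and $\omega^{-1}=O(\delta^{3B})$. Testing \eqref{atom} on $\|g\|^2$ and $\|z\|^4$ gives
\[
\sum_i\tau_i\|g(\zeta^i)\|^2=O(\delta^{3B}),\qquad\sum_i\tau_i\|\zeta^i\|^4=O(\delta^{-kB}).
\]
All terms are nonnegative. The first estimate for type (II), and the second for type (III), show that
\begin{equation}\label{negl}
\tau_i(1+\|\zeta^i\|^2)=O(\delta^B)\qquad\text{for branches of types (II) and (III)}.
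\end{equation}
Testing \eqref{atom} on $1$ and $z_1$, we conclude that
\[
\sum_{\text{type (I)}}\tau_i\to\theta_e,\qquad\sum_{\text{type (I)}}\tau_i\zeta^i_1\le\gamma_e+o(1).
\]
If $Z=\emptyset$, then every $\theta_e$ is zero, which contradicts $\sum_e\theta_e=1$. So \eqref{sdp} is infeasible. If $f_{\min}$ is finite, Lemma~\ref{lm:br} gives $\gamma_e\ge\theta_ef_{\min}$, and summing over $e$ gives $\sum_e\gamma_e\ge f_{\min}$. If $f_{\min}=-\infty$, there is nothing to prove.

\emph{The value is at most $f_{\min}$.} We may assume $Z\ne\emptyset$. Take the branch of type (I) with $\zeta_1(\delta)\to f_{\min}$ from Lemma~\ref{lm:br}. For $t=\delta^\rho$ and $\delta$ in a small punctured complex disc, the critical points form a $D$-sheeted covering with polynomial growth, by Lemma~\ref{lm:alg}(ii). So $\zeta(\delta)$ is a convergent Laurent series in $\delta^{1/e}$ for some $e\le D$. Its coefficients are real, since the branch is real.

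Put $u(s)=\zeta(s^{2e})$, a Laurent series in $s^2$. Then $[u(s)]_{2k}=O(s^{-2ekB})$. If $f_{\min}$ is finite, let $\gamma_e=f_{\min}$ and take $\beta_e$ large. If $f_{\min}=-\infty$, let $\gamma_e$ be any real number and $\beta_e=0$. In both cases $u_1(s)\le\gamma_e+\beta_es^2$ for small $s\ne0$.

Let $\tilde y(s)$ consist of the terms of $[u(s)]_{2k}$ of degree less than $2eN$. Let $y^*$ be the moment vector of a nondegenerate Gaussian measure with $\la z_1,y^*\ra=-1$, so that $M_k[y^*]\succ0$. Set
\[
y^e(s)=\tilde y(s)+\kappa\,s^{2eN}y^*,\qquad\theta_e=1,
\]
and let all unknowns with other indices be zero. Since $y^e(s)=[u(s)]_{2k}+O(s^{2eN})$, all linear constraints of \eqref{sdp} hold.

It remains to check the last line of \eqref{sdp}. On some set $0<|s|\le s_0$, the vector $[u(s)]_{2k}$ satisfies it, and $\tilde y(s)$ differs from this vector by at most a constant times $s^{2eN}$. For $|s|\ge s_0$, both $\tilde y(s)$ and $\gamma_e+\beta_es^2$ are bounded by a constant times $s^{2eN}$. So the last line holds for all $s\neq0$ once $\kappa$ is large. We have found a feasible point with objective value $\gamma_e$. This proves the upper bound and the attainment.
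\end{proof}

\section{Extraction of minimizers}\label{sc:ext}

In Theorem~\ref{thm:gen}, every optimal moment vector $y$ is nonnegative on $Q_{2q+1}$. The proof shows that $\rank M_{2q+1}[y]=\rank M_{2q}[y]$ and that the atoms lie in $K$. Since $\la f,y\ra=f_{\min}$, the atoms are global minimizers. For arbitrary data we have the following.

\begin{theorem}\label{thm:ext}
Suppose the minimum of \eqref{qp} is attained, and add to \eqref{sdp} the constraints $y^{e,j}=0$ for $j<0$. The optimal value is still $f_{\min}$, and it is attained. For every optimal solution, the moments of $\bar y=\sum_ey^e(0)$ in $x$ of degree at most two form a convex combination of vectors $[u]_2$, where the points $u$ are global minimizers of \eqref{qp}. In particular, if the minimizer is unique, it equals $\la x,\bar y\ra$.
\end{theorem}

\begin{proof}
The branch used for the upper bound can be chosen bounded, by Lemma~\ref{lm:br}. The solution built from it has no negative powers of $s$. This proves the first assertion.

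Take an optimal solution and fix $e$. Since $y^e(s)$ is bounded near zero, so is $\sum_i\tau_i(1+\|\zeta^i\|^4)$ in \eqref{atom}. Pass to a sequence $\delta\to0^+$ along which each $\tau_i$ converges, and each $\zeta^i$ converges or tends to infinity. If $\zeta^i$ tends to infinity, then $\tau_i(1+\|\zeta^i\|^2)\to0$. By \eqref{negl}, the same holds for types (II) and (III). The remaining branches converge to points of $Z$. Summing over $e$, we see that $\bar y|_2$ is a convex combination of vectors $[z]_2$ with $z\in Z$. Since $\la z_1,\bar y\ra\le\sum_e\gamma_e=f_{\min}$, every point with positive weight has $z_1=f_{\min}$.
\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}\label{ex:std}
The optimality conditions cannot be dropped. Take the problem of \cite[Example~7.1]{HNWX}:
\[
f=x_1^2+x_2^2,\qquad G=\begin{bmatrix}x_1^2-2&\frac12x_1x_2\\ \frac12x_1x_2&x_2^2-2\end{bmatrix},\qquad f_{\min}=8 .
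\]
Suppose $f-\gamma=\sigma+\sum_iv_i^TGv_i$ with $\sigma$ an SOS. Since $\hat G\succ0$ wherever $x_1x_2\ne0$, the leading terms on the right cannot cancel. So the $v_i$ are constant and $\deg\sigma\le2$. Let $S=\sum_iv_iv_i^T$. The coefficients of $x_1^2,x_2^2$ give $S_{11},S_{22}\le1$, and setting $x=0$ gives $\gamma\le2(S_{11}+S_{22})\le4$. Also $f-4=G_{11}+G_{22}$. Thus the standard SOS relaxation has value $4$ at every order. So does the moment relaxation, which is strictly feasible because $K$ has interior. The larger values reported for them in \cite{HNWX} must therefore come from finite precision, as in the examples discussed in \cite{LM19}.
\end{example}

\begin{example}\label{ex:low}
The order must grow linearly in $q$, even for generic data. Let $n=q\ge3$ be odd, let $k'=(q-1)/2$, and take
\[
G=\diag(1-x_1^2,\dots,1-x_q^2),\qquad f=\Big(\sum_ix_i\Big)^2-(q+1)\|x\|^2 .
\]
The objective is concave, and $f_{\min}=1-q(q+1)$. All vertices of the cube are KKT points with positive multipliers. By \cite{Lau03}, there are signed weights on $\{\pm1\}^q$, of total mass one, that integrate $(\sum_ix_i)^2$ to zero and are nonnegative on squares of polynomials of degree at most $k'$. Mix in a small multiple of the uniform measure. The weights are then positive on squares of nonzero multilinear polynomials of degree at most $k'$, and the integral of $f$ is still less than $f_{\min}$.

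Now perturb $f$ and the diagonal entries of $G$ slightly. The vertices are simple zeros of $G$, so they move continuously and remain KKT points. On them, each polynomial of degree at most $k'$ still agrees with a multilinear one of degree at most $k'$, because spanning modulo $\Ideal[G]_{k'}$ is an open condition. The feasible sets stay uniformly bounded, so $f_{\min}$ is lower semicontinuous. The same weights thus give a feasible moment vector of order $k'$ with objective below $f_{\min}$. It satisfies every polynomial equation of degree at most $2k'$ that holds at all KKT points. So on an open set of data, no such equations make the order $(q-1)/2$ tight.
\end{example}

\begin{example}
The problem $\min\{x:-x^2\ge0\}$ has no KKT point. The infimum of $x_1$ subject to $\left[\begin{smallmatrix}x_1&1\\1&x_2\end{smallmatrix}\right]\succeq0$ is not attained. The tightness theorem of \cite{HNWX} applies to neither. By Theorem~\ref{thm:main}, the program \eqref{sdp} has the correct value $0$ for both.
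\end{example}

\section{Conclusions and discussions}\label{sc:con}

For generic quadratic data with a minimizer, the order at which optimality conditions make the Moment-SOS hierarchy tight is bounded in terms of the size of the constraint alone. For arbitrary quadratic data, curves of moment sequences of order $2q+3$ give an exact semidefinite program, whose size is polynomial in $n$ for fixed $q$.

The exponents in \eqref{const} were chosen to keep the proof short, and \eqref{sdp} is too large for practical use. We make no claim about its conditioning, its dual, or the bit complexity of solving it. It remains open whether an exact program of polynomial size can be made strictly feasible on both sides. It also remains open whether the undeformed cone $Q_k$, at some fixed order, is tight for every CDT instance.

\end{document}
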